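# A Short Proof of the Approximation Schemes for Geometric k-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Ostrovsky and Rabani proved that for every fixed $k$, the $k$-clustering problem has a polynomial time approximation scheme in the Hamming cube, and in $\mathbb{R}^d$ under $L^1$, $L^2$, and squared $L^2$ distance, with $d$ part of the input. We derive all four cases from one elementary potential argument. We maintain a short list of points. As long as the mean of the list serves some data point noticeably worse than an optimal center does, we insert that point twice and shrink the list back to its former size. This can happen only $O(1/\epsilon^2)$ times, so an algorithm can try all possibilities.

The resulting schemes are deterministic. The proof is self-contained, and it uses no probability, no embeddings, and no convex programming.

## 1 Introduction

Consider a set $X$ of $n$ points in $\mathbb{R}^d$ that has to be split into $k$ clusters. Each cluster receives a center, which may lie anywhere in the space, and each point pays its distance to the center of its cluster. Since a point does best by joining its nearest center, the task is to choose $c^1,\dots,c^k$ minimizing

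$$\sum_{x\in X}\ \min_{1\le i\le k}\ \mathrm{dist}(x,c^i).$$

This is the $k$-clustering problem. We regard $k$ as a constant, while the dimension is unrestricted.

Ostrovsky and Rabani [14] gave randomized polynomial time approximation schemes for this problem in four settings: $\{0,1\}^d$ with Hamming distance (and centers in the cube), and $\mathbb{R}^d$ with $L^1$, $L^2$, or squared $L^2$ distance. We give a new proof of their theorem. In each of the four settings, for every $k$ and every $0<\epsilon\le 1$, we find deterministically a clustering that costs at most $1+\epsilon$ times the optimum. The running time is $n^{O(k/\epsilon^2)}$ times a fixed polynomial in the length of the input.

The original proof guesses the distances between the centers, maps the data at random into cubes of logarithmic dimension, and reconciles pairwise comparisons of centers by means of tournaments. Most later proofs sample the clusters instead. Inaba, Katoh, and Imai [11] had observed that under squared distances the mean of a small sample is a good center. Sampling arguments for the various settings appear in the work of Bădoiu, Har-Peled, and Indyk [5], de la Vega, Karpinski, Kenyon, and Rabani [10], Kumar, Sabharwal, and Sen [12], and Ackermann, Blömer, and Sohler [2]. (See also [3] for the sample median in $L^1$.) Some of these algorithms run in linear time, and we do not compete with them in speed.

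The simplest earlier route to all four cases that we know of goes through a recent result of Carmel and Krauthgamer [7]. They show, by an argument common to these settings, that a near-optimal center for $O(1/\epsilon^2)$ random points of a cluster is likely to be near-optimal for the cluster. The theorem follows by enumerating the samples. This route has four ingredients: isometric embeddings of $L^1$ and $L^2$ into squared Hilbert distance, a concentration bound for the sample mean, an inequality that transfers near-optimality from the sample to the cluster, and a procedure that finds the center of a sample. In $L^2$ the last of these is a numerical convex minimization.

Our proof needs none of these ingredients. Its geometric content is a computation with a list of real numbers (Lemma 1), and the rest is a count of steps (Lemma 2). The conclusion in $\mathbb{R}^d$ is also stronger than a bound on the total cost. We construct polynomially many candidates such that any center can be replaced by a candidate while the distance to *each* data point grows by a factor of at most $1+\epsilon$.

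In Euclidean space, the existence of such a candidate set is due to Shenmaier [15], with a better dependence on $\epsilon$. Repeatedly correcting a center with a badly served point is an old idea. It underlies the analysis of the perceptron [13], the core-sets for enclosing balls of [5] and of Bădoiu and Clarkson [4], and the scatter dimension framework of Abbasi et al. [1]. For squared distances our update is a step towards the badly served point, as in [4]. In $L^1$, on the other hand, the corresponding core-sets can have size exponential in the dimension [6]. What we believe to be new is the update rule for $L^1$, which is a kind of running trimmed mean, and the single potential that handles both distances. The potential is modeled on the one used for the $k$-server problem [8, 9], except that the sum of pairwise distances enters with the opposite sign.

## 2 Candidate Centers

Throughout this section and the next, $D$ denotes one of the two functions

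$$D(x,y)=\|x-y\|_1 \qquad\text{or}\qquad D(x,y)=\|x-y\|_2^2$$

on $\mathbb{R}^d$. Both are sums over the coordinates, and both are convex in $y$. Fix an integer $m\ge 2$.

**Notation.** A *list* is a finite sequence of points of $\mathbb{R}^d$, possibly with repetitions. The mean of a list $Z$ is $\bar Z$. We write $(Z,x,x)$ for $Z$ with two copies of $x$ appended.

**Definition.** For a list $W$ of $m+2$ points, $\mathrm{Shrink}(W)$ is the following list of $m$ points.

1. For $L^1$ distance, sort the $m+2$ values in each coordinate separately, and discard the first and the last. The $i$th point of $\mathrm{Shrink}(W)$ takes the $i$th remaining value in every coordinate.
2. For squared $L^2$ distance, $\mathrm{Shrink}(W)$ consists of $m$ copies of $\bar W$.

Given a point $c\in\mathbb{R}^d$, define the *potential* of a list $Z=(z_1,\dots,z_s)$ by

$$\Phi(Z)=(m+2)\sum_{i} D(z_i,c)\;-\;\sum_{i<j}D(z_i,z_j).$$

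Shrinking makes no reference to $c$, and yet it never raises the potential.

**Lemma 1.** Let $c\in\mathbb{R}^d$. Every list $Z$ of $m$ points has $\Phi(Z)\ge 0$, and every list $W$ of $m+2$ points has $\Phi(\mathrm{Shrink}(W))\le\Phi(W)$.

**Proof.** The potential is a sum over the coordinates, and the contribution of a coordinate does not depend on the order of its values. Shrinking acts on each coordinate separately and commutes with translations. So we may assume that $d=1$ and $c=0$.

*Case 1: $D(x,y)=|x-y|$.* By the triangle inequality, $\sum_{i<j}|z_i-z_j|\le (m-1)\sum_i|z_i|$, so $\Phi(Z)\ge0$. Let $u\le v$ be the two values discarded from $W$. Each of the $m$ other values lies between them, so its distances to $u$ and to $v$ add up to $v-u$. Counting also the pair $u,v$, we get

$$\Phi(W)-\Phi(\mathrm{Shrink}(W))=(m+2)(|u|+|v|)-(m+1)(v-u)\ \ge\ 0 .$$

*Case 2: $D(x,y)=(x-y)^2$.* Any $s$ numbers satisfy $\sum_{i<j}(z_i-z_j)^2=s\sum_i z_i^2-(\sum_i z_i)^2$. With $s=m$ this gives $\Phi(Z)\ge 0$. With $s=m+2$ it gives

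$$\Phi(W)=(m+2)^2\,\bar W^2\ \ge\ (m+2)\,m\,\bar W^2=\Phi(\mathrm{Shrink}(W)). \qquad\blacksquare$$

**Definition.** A sequence $x_0,x_1,\dots$ of points of $X$, not necessarily distinct, determines the lists

$$Z_0=(m\text{ copies of }x_0),\qquad Z_t=\mathrm{Shrink}(Z_{t-1},x_t,x_t).$$

A *candidate* is a mean $\bar Z_t$ obtained in this way with $0\le t<m^2$.

There are at most $m^2n^{m^2}$ candidates. All four approximation schemes rest on the next lemma.

**Lemma 2.** For every $c\in\mathbb{R}^d$ there is a candidate $z$ such that

$$D(x,z)\le\Bigl(1+\frac3m\Bigr)D(x,c)\qquad\text{for all }x\in X.$$

**Proof.** Suppose that every candidate violates this inequality for some $x\in X$. Let $x_0$ be a point of $X$ nearest to $c$, and put $r=D(x_0,c)$. Then $\Phi(Z_0)=m(m+2)r$.

For $t=1,\dots,m^2$ in turn, let $x_t$ be a point at which the candidate $\bar Z_{t-1}$ violates the inequality. By convexity,

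$$\sum_{z\in Z_{t-1}}D(x_t,z)\ \ge\ m\,D(x_t,\bar Z_{t-1})\ >\ (m+3)\,D(x_t,c).$$

Hence, by Lemma 1,

$$\begin{aligned}
\Phi(Z_t)&\le\Phi(Z_{t-1},x_t,x_t)\\
&=\Phi(Z_{t-1})+2(m+2)D(x_t,c)-2\sum_{z\in Z_{t-1}}D(x_t,z)\\
&<\Phi(Z_{t-1})-2D(x_t,c)\ \le\ \Phi(Z_{t-1})-2r .
\end{aligned}$$

Since $m\ge2$, it follows that $\Phi(Z_{m^2})<m(m+2)r-2m^2r\le 0$. This contradicts Lemma 1. ∎

## 3 Clustering with $L^1$ and Squared Distances

The algorithm generates all the candidates, and then tries every $k$ of them as centers.

> **Clustering**$_\epsilon(X)$
>
> $m\leftarrow\lceil 3/\epsilon\rceil$; $N\leftarrow\emptyset$;
> **for** all $0\le t<m^2$ and all $(x_0,\dots,x_t)\in X^{t+1}$ **do**
> &emsp; $Z\leftarrow m$ copies of $x_0$;
> &emsp; **for** $s=1,\dots,t$ **do** $Z\leftarrow\mathrm{Shrink}(Z,x_s,x_s)$;
> &emsp; $N\leftarrow N\cup\{\bar Z\}$;
> Find $(z^1,\dots,z^k)\in N^k$ minimizing $\sum_{x\in X}\min_i D(x,z^i)$;
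> Put each $x\in X$ in a cluster $C_i$ for which $D(x,z^i)$ is smallest;
> Output $C_1,\dots,C_k$ and $z^1,\dots,z^k$.

For $n\ge 2$ this takes $n^{O(k/\epsilon^2)}d$ arithmetic operations and comparisons. On rational input the numbers stay short. In the $L^1$ case each coordinate of a candidate is the average of $m$ input numbers. In the squared case it is a convex combination of at most $m^2$ input numbers, with coefficients that are multiples of $(m+2)^{-m^2}$.

**Theorem 3.** In $\mathbb{R}^d$ with $L^1$ distance or with squared $L^2$ distance, Clustering$_\epsilon$ returns a solution of cost at most $1+\epsilon$ times the optimum.

**Proof.** Let $c^1,\dots,c^k\in\mathbb{R}^d$ be any centers. Applying Lemma 2 to each of them yields $z^1,\dots,z^k\in N$ with

$$\min_i D(x,z^i)\le(1+\epsilon)\min_i D(x,c^i)\qquad\text{for all }x\in X.$$

Sum over $x$. The tuple chosen by the algorithm costs no more than this one. ∎

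If $k\le n$ and the clusters are required to be non-empty, fill each empty cluster with a point taken from a cluster of size at least two, and make that point its own center. This does not raise the cost, here or in the next section.

## 4 Other Metrics

**Euclidean distance.** Use the candidates for squared $L^2$ distance. To avoid comparing sums of square roots, compute for each $x\in X$ and $z\in N$ a rational $\rho(x,z)\ge0$ with

$$\|x-z\|_2^2\ \le\ \rho(x,z)^2\ \le\ (1+\epsilon)\|x-z\|_2^2 .$$

Binary search does this in polynomial time. Then choose the centers and the clusters as in Clustering$_\epsilon$, with $\rho$ in place of $D$.

**Theorem 4.** In $\mathbb{R}^d$ with $L^2$ distance, this algorithm returns a solution of cost at most $1+\epsilon$ times the optimum.

**Proof.** By Lemma 2, for every $c$ there is a candidate $z$ with $\rho(x,z)^2\le(1+\epsilon)^2\|x-c\|_2^2$ for all $x\in X$. Take square roots and sum as in Theorem 3. This shows that the cost of the output, measured by $\rho$, is at most $1+\epsilon$ times the optimum. Its Euclidean cost is no larger. ∎

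**The Hamming cube.** Regard $X\subseteq\{0,1\}^d$ as a subset of $\mathbb{R}^d$, and run Clustering$_\epsilon$ with $L^1$ distance. Keep the clusters, and replace each center by the coordinatewise majority of its cluster, breaking ties arbitrarily.

**Theorem 5.** In $\{0,1\}^d$ with Hamming distance, this algorithm returns a solution of cost at most $1+\epsilon$ times the optimum.

**Proof.** Hamming distance agrees with $L^1$ distance on the cube. So by Theorem 3, the $L^1$ cost before the replacement is at most $1+\epsilon$ times the optimum in the cube. Now suppose that a cluster has $a$ zeros and $b$ ones in some coordinate, and that its center has the real value $y$ there. This coordinate contributes $a|y|+b|1-y|\ge\min\{a,b\}$ to the cost, and after the replacement it contributes exactly $\min\{a,b\}$. Thus the replacement does not raise the cost. ∎
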